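# Bounded Rényi capacity does not imply an exponential strong converse for quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Above the capacity of a finite-dimensional memoryless quantum channel, every code fails exponentially fast. For classical channels, finite dimension can be replaced by finiteness of the Rényi capacity of order two. We show that this replacement is impossible for quantum channels. Given $\varepsilon>0$ and a sequence $a_n\to0$, we construct an infinite-dimensional memoryless channel and a rate $R$ with the following properties. The classical capacity is at most $\varepsilon R$, the regularized Rényi capacity lies between $R$ and $(1+\varepsilon)R$ at every order in $(1,2]$, and codes of rate $R$ succeed with probability at least $a_n$ for all large $n$. Versions in finite dimension $d$ have strong-converse exponent $O(1/\log d)$ at a fixed gap to capacity, although their order-two capacity stays bounded. For quantum communication, we give an infinite-dimensional channel with zero capacity and finite order-two Rényi quantum capacity that generates entanglement at a positive rate with fidelity tending to $1/2$.

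## I. Introduction

Shannon's capacity [1] separates the rates at which a noisy channel can be used reliably from those at which it cannot. Wolfowitz proved that the success probability vanishes above capacity [2], and Arimoto showed that it does so exponentially [3]. Arimoto's argument needs only that the Rényi capacity converges to the capacity as the order decreases to one. For classical channels with arbitrary alphabets, this convergence follows as soon as the Rényi capacity is finite at some order above one [4]. The size of the alphabets is irrelevant.

For quantum channels, entanglement across channel uses long obstructed such a theorem. Morgan and Winter proved a partial converse for degradable channels [5], which Kondra et al. strengthened to an exponential one [6]. Cheng and Tomamichel then settled the general finite-dimensional case [7]. They proved that the regularized Rényi capacities satisfy
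$$
\lim_{\alpha\searrow1}C_\alpha(\mathcal N)=C(\mathcal N),\qquad
\lim_{\alpha\searrow1}Q_\alpha(\mathcal N)=Q(\mathcal N),\tag{1}
$$
with a modulus that depends on the output and environment dimensions. Their bounds also cover nonstationary products in which these dimensions stay bounded.

Beigi and Tomamichel gave a different proof [8]. At a fixed gap to capacity, their exponent for quantum communication is of order $1/\log^2d$, where $d$ is the smaller of the two dimensions [8, Eq. (49)]. In infinite dimension, Wilde proved a strong converse for the quantum capacity of the pure-loss channel [9].

The classical theory suggests that the dimension is an artifact of these proofs, and that a bound on the Rényi capacity should take its place. We prove that it cannot. Among finite-dimensional channels with $C_2\le c$, the trivial estimate $C_\alpha-C\le c$ is asymptotically optimal as $c\to\infty$, however close $\alpha$ is to one (Theorem 1). In infinite dimension both identities in (1) can fail with finite left-hand sides (Theorems 2 and 3).

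Our examples combine a fixed channel with a *helper*. The helper carries almost no information by itself, but one use of it unlocks $k$ uses of the fixed channel, for arbitrarily large $k$. We erase the helper with a fixed probability. Monogamy then prevents reliable codes from profiting much from it, while an unreliable code can simply bet on one use arriving.

Several ingredients come from earlier work. Activation with an erasure channel is due to Smith and Yard [10]. Smith and Smolin bounded regularized capacities through output purity and introduced the random phase coupling channel [11], on which our quantum helper is modelled. For classical communication we need control over all tensor powers of a finite-dimensional channel. The superadditivity examples of Refs. [12–14] do not give the bounds we need, so we build a different gadget. It uses the uncertainty relation for anticommuting observables [15] as a source of monogamy, as in Ref. [16], together with a set system with small intersections in the spirit of Ref. [17].

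Section II states the results and outlines the construction. Section III develops bounds for flagged Pauli channels, and Section IV constructs the classical gadget. Section V proves the theorems, and Section VI lists what remains open.

## II. Proof outline and main results

### A. The Arimoto bound

Logarithms are binary, Hilbert spaces are separable, and $\widetilde D_\alpha$ is the sandwiched Rényi divergence. As in Ref. [7], let
$$
C_\alpha^{(1)}(\mathcal N)=\sup_{\omega}\inf_{\sigma_B}\widetilde D_\alpha(\omega_{XB}\|\omega_X\otimes\sigma_B),\qquad
Q_\alpha^{(1)}(\mathcal N)=\sup_{\omega}\inf_{\sigma_B}\widetilde D_\alpha(\omega_{SB}\|I_S\otimes\sigma_B).
$$
The first supremum is over outputs of finite input ensembles. The second is over outputs of pure inputs with a finite-dimensional reference $S$. We set $C_\alpha(\mathcal N)=\sup_n\frac1nC^{(1)}_\alpha(\mathcal N^{\otimes n})$ and define $Q_\alpha$ in the same way.

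At order one we obtain the Holevo quantity $C^{(1)}$ and its regularization $C$. By Fano's inequality, $C$ bounds every reliably achievable classical rate. We write $Q$ for the operational quantum capacity. Finally, $P^\star(n,R;\mathcal N)$ and $F^\star(n,R;\mathcal N)$ are the optimal average success probability and squared entanglement-generation fidelity for $n$ uses and code size $2^{nR}$.

**Fact 1** (Arimoto bound). For every $\alpha>1$ and $n\ge1$,
$$
C_\alpha(\mathcal N)\ge R+\frac{\alpha}{\alpha-1}\,\frac{\log P^\star(n,R;\mathcal N)}{n},
$$
and the same holds for $Q_\alpha$ and $F^\star$.

This is proved in Ref. [7, Appendices A and B]. The proof uses only data processing under a binary test. Data processing and monotonicity of $\widetilde D_\alpha$ in the order remain valid in infinite dimension [18].

### B. One helper for many channel uses

The fixed channel $\mathcal M$ delivers one of several subsystems of $m$ qubits, chosen at random. The subsystems are indexed by the axis-parallel lines of a $t$-dimensional grid, and crossing lines carry anticommuting observables. The sender therefore cannot control many of them at once. We show that $\mathcal M$ contributes at most $2m/\sqrt t$ bits per use, even when the receiver has side information that can be shared among $t$ parties.

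The helper acts on a second copy of the input and delivers slightly less than half of the Pauli generators of *every* subsystem. This is too little to signal with. If the two inputs are maximally entangled, however, it suffices to read almost $m$ bits from whichever subsystem $\mathcal M$ delivers.

A random linear constraint lets one helper serve $k$ uses of $\mathcal M$ while its own order-two capacity stays below one bit. Once the helper is erased with probability $1-1/t$, its output becomes shareable, and the bound on $\mathcal M$ applies again.

### C. Discontinuity of the Rényi capacities

**Theorem 1** (No dimension-free modulus). *Let $0<\varepsilon<1$, and let the integer $R$ be sufficiently large in terms of $\varepsilon$. There are constants $\eta,K>0$ and channels $\mathcal N_1,\mathcal N_2,\ldots$ such that $\mathcal N_k$ has input, output and environment dimensions at most $2^{Kk}$, and*
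$$
C(\mathcal N_k)\le\varepsilon R,\qquad C_2(\mathcal N_k)\le(1+\varepsilon)R,\qquad P^\star(k,R;\mathcal N_k)\ge\eta .
$$
*Moreover, for every $n$, the product $\mathcal N_1\otimes\dots\otimes\mathcal N_n$ has Holevo quantity at most $\varepsilon Rn$ and admits a code with $2^{nR}$ messages and success probability at least $\eta$.*

By Fact 1 and by repetition of the code,
$$
C_\alpha(\mathcal N_k)\ge R-\frac{\alpha}{\alpha-1}\frac{\log(1/\eta)}{k},\qquad
\lim_{n\to\infty}-\frac1n\log P^\star(n,R;\mathcal N_k)\le\frac{\log(1/\eta)}k .
$$
With $d=2^{Kk}$, the exponent is thus $O(1/\log d)$, and $C_\alpha-C$ cannot become small until $\alpha-1=O(1/\log d)$. Letting $k\to\infty$ gives, uniformly in $1<\alpha\le2$,
$$
\sup\{C_\alpha(\mathcal N)-C(\mathcal N):\ \mathcal N\text{ finite-dimensional},\ C_2(\mathcal N)\le c\}=(1-o(1))\,c\qquad(c\to\infty).
$$
The last sentence of the theorem shows that the strong converse fails outright for a nonstationary product of finite-dimensional channels with uniformly bounded $C_2$.

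**Theorem 2** (Failure of the exponential strong converse). *Let $\varepsilon$ and $R$ be as in Theorem 1, and let $a_n\to0$ be any positive sequence. There is a channel $\mathcal N$ between separable Hilbert spaces such that*
$$
C(\mathcal N)\le\varepsilon R,\qquad R\le C_\alpha(\mathcal N)\le(1+\varepsilon)R\quad\text{for all }1<\alpha\le2,
$$
*and $P^\star(n,R;\mathcal N)\ge a_n$ for all sufficiently large $n$.*

**Theorem 3** (Quantum communication). *Let $R\ge1$ be an integer.*

*(a) There are a constant $K$ and channels $\mathcal N_k'$, with input, output and environment dimensions at most $2^{Kk}$, such that $Q(\mathcal N'_k)=0$, both $C_2(\mathcal N_k')$ and $Q_2(\mathcal N_k')$ are at most $R+6$, and $F^\star(k,R;\mathcal N_k')\ge\frac12(1-2^{-k})$.*

*(b) There is a channel $\mathcal N'$ between separable Hilbert spaces such that*
$$
Q(\mathcal N')=0,\qquad R\le Q_\alpha(\mathcal N')\le R+6\quad\text{for all }1<\alpha\le2,\qquad \lim_{n\to\infty}F^\star(n,R;\mathcal N')=\tfrac12 .
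$$

The channel in part (b) has infinite classical capacity. Remark 11 gives a variant that also has finite $C_2$.

## III. Flagged Pauli channels

### A. Preliminaries

For a finite set $F$ of qubits, let $\mathsf P(F)=\mathbb F_2^{2|F|}$ be the space of Pauli labels, with symplectic form $[\cdot,\cdot]$. The Hermitian Pauli operators satisfy $W_aW_b=(-1)^{[a,b]}W_bW_a$. For a subspace $U\subseteq\mathsf P(F)$, define
$$
\mathcal E_U(\rho)=\frac1{|U^\perp|}\sum_{e\in U^\perp}W_e\rho W_e=2^{-|F|}\sum_{a\in U}\operatorname{Tr}[\rho W_a]\,W_a ,
$$
and set
$$
g_\rho(U)=|F|-H(\mathcal E_U(\rho_F)).
$$
The value of $g_\rho(U)$ does not change if $F$ is enlarged.

A *flagged Pauli channel* draws a flag $u$ from a countable set with probability $\pi_u$. The flag specifies a finite set $F_u$ of input qubits and a subspace $U_u\subseteq\mathsf P(F_u)$. The channel and its reference state are
$$
\mathcal N(\rho)=\bigoplus_u\pi_u\,\mathcal E_{U_u}(\rho_{F_u}),\qquad \sigma=\bigoplus_u\pi_u\,2^{-|F_u|}I .
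$$
We describe the channel by the random subspace $\mathsf U=U_u$. All random choices used to define $\mathsf U$ are part of the flag. To *erase* the channel means to choose $F_u=\emptyset$. Tensor products of channels correspond to direct sums of independent subspaces.

The input may consist of countably many qubits. Its Hilbert space is then $\ell^2$ of the finitely supported bit strings, in which every finite set of qubits is a tensor factor.

We call $\mathsf U$ *$t$-splittable* if there is a coupling of $t$ copies $\mathsf U^1,\dots,\mathsf U^t$ that are almost surely pairwise orthogonal for $[\cdot,\cdot]$. Tensor products preserve this property. It also holds whenever $\Pr[\mathsf U\ne0]\le1/t$, because the events $\mathsf U^i\neq0$ can then be made disjoint.

A *hash to $r$ bits* is a random linear map $h$ into $\mathbb F_2^r$ with $\Pr[h(a)=0]=2^{-r}$ for every $a\ne0$. We always use uniformly random Toeplitz matrices, which need $r+n-1$ random bits on a domain of dimension $n$.

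### B. Bounds at order two

For a finite subspace $V$, put $\operatorname{rad}V=V\cap V^\perp$ and
$$
\iota(V)=\sqrt{|V|\,|\operatorname{rad}V|}.
$$
This quantity is multiplicative for subspaces on disjoint sets of qubits. Define the *cost* of a random subspace by
$$
\lambda(\mathsf U)=\inf\Big\{\sum_ic_i\,\iota(V_i):\ c_i\ge0,\ \ \Pr[a\in\mathsf U]\le\sum_ic_i\mathbf 1_{V_i}(a)\ \text{ for all }a\Big\},
$$
where the infimum is over countable families of finite subspaces.

**Lemma 4** (Cost calculus). *The cost is submultiplicative under tensor products and convex under mixtures. If $h$ is an independent hash to $r$ bits, then*
$$
\lambda(\mathsf U\cap\ker h)\le1+2^{-r}\lambda(\mathsf U).
$$

*Proof.* The first two claims follow by multiplying and by averaging the dominating functions. For the last, note that $\Pr[a\in\mathsf U\cap\ker h]\le\mathbf 1_{\{0\}}(a)+2^{-r}\Pr[a\in\mathsf U]$. ∎

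**Lemma 5** (Cost bounds the Rényi capacities). *Let $\mathcal N$ be the flagged Pauli channel of $\mathsf U$. For every input state,*
$$
D(\mathcal N(\rho)\|\sigma)=\mathbb E\,g_\rho(\mathsf U)\le\widetilde D_2(\mathcal N(\rho)\|\sigma)\le\log\lambda(\mathsf U),\tag{2}
$$
$$
\widetilde D_2\big((\mathrm{id}_S\otimes\mathcal N)(\rho_{SA})\,\big\|\,I_S\otimes\sigma\big)\le\log\lambda(\mathsf U).\tag{3}
$$
*Consequently, $C_2(\mathcal N)$ and $Q_2(\mathcal N)$ are at most $\log\lambda(\mathsf U)$.*

*Proof.* Write $\langle W\rangle=\operatorname{Tr}[\rho W]$. A Clifford unitary brings any subspace $V$ to a standard form, consisting of all labels on $q$ qubits together with the $Z$-labels on $r$ further qubits. In this form $\iota(V)=2^{q+r}$. The sum of $\langle W_a\rangle^2$ over all labels on these $q+r$ qubits equals $2^{q+r}$ times a purity. Hence
$$
\sum_{a\in V}\langle W_a\rangle^2\le\iota(V).\tag{4}
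$$

The equality in (2) follows by evaluating the divergence block by block. The same evaluation at order two gives, for any admissible family $(c_i,V_i)$,
$$
2^{\widetilde D_2(\mathcal N(\rho)\|\sigma)}=\sum_a\Pr[a\in\mathsf U]\,\langle W_a\rangle^2\le\sum_ic_i\,\iota(V_i).
$$
This proves (2).

For (3), embed $S$ into $q$ qubits. The exponentiated divergence equals
$$
2^{-q}\sum_{b\in\mathsf P(S)}\sum_a\Pr[a\in\mathsf U]\,\langle W_b\otimes W_a\rangle^2 .
$$
Now apply (4) to $\mathsf P(S)\oplus V_i$, for which $\iota=2^q\iota(V_i)$.

Finally, using $\sigma^{\otimes n}$ as comparison state and Lemma 4 gives the regularized bounds. ∎

## IV. The grid channel and its helper

### A. The grid channel

Fix integers $t\ge2$ and $m\ge1$, and put $\ell=2m$. The grid $\{1,\dots,\ell\}^t$ has $J=t\ell^{t-1}$ axis-parallel lines. Every point lies on $t$ lines, and any two of these have only that point in common.

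For a line $j$, let $V_j\cong\mathbb F_2^{\ell}$ be the space of binary functions on its points. Put $V=\bigoplus_jV_j$, and write $V_T=\bigoplus_{j\in T}V_j$ for a set $T$ of lines. Given nondegenerate alternating forms $\omega_j$ on the spaces $V_j$, define an alternating form on $V$ by
$$
\theta(a,b)=\sum_j\omega_j(a_j,b_j)+\sum_p\ \sum_{\substack{j\ne j'\\ j,j'\ni p}}a_j(p)\,b_{j'}(p).\tag{5}
$$
The inner sum is over ordered pairs of lines.

Write the matrix of $\theta$ as $\beta+\beta^{\mathsf T}$. The injection $a\mapsto(a,\beta a)$ carries $\theta$ to $[\cdot,\cdot]$. We therefore regard $V$ as a subspace of $\mathsf P(A)$, where $A$ consists of $\dim V$ qubits. Set
$$
\Delta=\lceil\log4J\rceil,\qquad x=2^{-(m+\Delta)}.
$$

**Lemma 6** (Small radicals). *The forms $\omega_j$ can be chosen so that $\sum_Tx^{|T|}\iota(V_T)\le2$, where the sum is over all sets of lines.*

*Proof.* Choose the nondegenerate forms independently and uniformly. For $v\ne0$, the functional $\omega_j(v,\cdot)$ is uniform among the $2^{\ell-1}-1$ nonzero functionals that vanish at $v$. Indeed, the stabilizer of $v$ in the general linear group permutes these functionals transitively.

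Fix $a\in V_T$. By (5), $a\in\operatorname{rad}V_T$ requires, for each $j$ with $a_j\ne0$, that $\omega_j(a_j,\cdot)$ equal a functional determined by $a$ alone. These events are independent. Summing over $a$ gives
$$
\mathbb E|\operatorname{rad}V_T|\le\Big(1+\frac{2^\ell-1}{2^{\ell-1}-1}\Big)^{|T|}\le4^{|T|}.
$$
Jensen's inequality yields $\mathbb E\,\iota(V_T)\le2^{(m+1)|T|}$. The expectation of the sum is therefore at most $(1+2^{1-\Delta})^J\le e^{1/2}<2$. ∎

Fix such forms. The *grid channel* $\mathcal M$ is the flagged Pauli channel of $V_{\mathsf j}$, where $\mathsf j$ is a uniformly random line. Since $\theta$ is nondegenerate on each $V_j$,
$$
\lambda(V_{\mathsf j})\le2^m.\tag{6}
$$
The subspace $V_{\mathsf j}$ is $t$-splittable. To see this, choose a uniformly random direction and a uniformly random ordered tuple of $t$ distinct lines in that direction. This is possible because $\ell^{t-1}\ge t$. The lines are disjoint, so their subspaces are orthogonal by (5).

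### B. Shareable side information

We use one external entropy estimate.

**Fact 2** (Jensen–Shannon bound [19]). For finite-dimensional states $\rho$ and $\rho'$,
$$
H\big(\tfrac12\rho+\tfrac12\rho'\big)-\tfrac12H(\rho)-\tfrac12H(\rho')\le\tfrac12\|\rho-\rho'\|_1 .
$$

The next lemma is the only place where an order-one argument is needed. It places no restriction on the size of the side information.

**Lemma 7** (Side-information bound). *Let $\mathsf U$ be a $t$-splittable random subspace on qubits disjoint from $A$, independent of $\mathsf j$. For every joint state $\rho$,*
$$
\mathbb E\,g_\rho(V_{\mathsf j}\oplus\mathsf U)\le\mathbb E\,g_\rho(\mathsf U)+\frac{2m}{\sqrt t}.
$$

*Proof.* Order the points on each line. For $p\in j$, let $V_{j,\le p}$ consist of the functions in $V_j$ supported on points up to and including $p$. Define $V_{j,<p}$ similarly. For a fixed subspace $U$, put
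$$
U_1=V_{j,\le p}\oplus U,\qquad U_0=V_{j,<p}\oplus U,\qquad \delta_{j,p}(U)=g_\rho(U_1)-g_\rho(U_0).
$$
These increments telescope:
$$
g_\rho(V_j\oplus U)-g_\rho(U)=\sum_{p\in j}\delta_{j,p}(U).\tag{7}
$$

We first bound each increment by the expectation of an observable. Work on a finite set of qubits supporting $U_1$, and write $\rho_i=\mathcal E_{U_i}(\rho)$. Since $U_0$ has codimension one in $U_1$, there is a label $z\in U_0^\perp\setminus U_1^\perp$. It satisfies $\rho_0=\frac12(\rho_1+W_z\rho_1W_z)$. Fact 2 gives
$$
\delta_{j,p}(U)=H(\rho_0)-H(\rho_1)\le\|\rho_1-\rho_0\|_1 .
$$

The Hermitian operator $X=\rho_1-\rho_0$ lies in the span of the $W_a$ with $a\in U_1\setminus U_0$. This span is closed under products of an odd number of factors. The Hermitian contraction $G=\operatorname{sgn}X$ is an odd polynomial in $X$, so it lies in the same span. For $a\in U_1\setminus U_0$ we have $\operatorname{Tr}[XW_a]=\operatorname{Tr}[\rho W_a]$. Hence
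$$
\delta_{j,p}(U)\le\operatorname{Tr}[XG]=\operatorname{Tr}[\rho G].\tag{8}
$$
Note that every label occurring in $G$ has a $V_j$-component that equals one at $p$.

Now fix $p$, and let $j_1,\dots,j_t$ be the lines through it. Take pairwise orthogonal subspaces $U^1,\dots,U^t$ from the splitting of $\mathsf U$. Let $G_i$ be the observable just constructed for the triple $(j_i,p,U^i)$.

For $i\ne i'$, any label $a$ occurring in $G_i$ and any label $a'$ occurring in $G_{i'}$ satisfy $[a,a']=1$. Indeed, the two lines meet only at $p$, which contributes one by (5), and the side-information components contribute zero. Thus $G_1,\dots,G_t$ anticommute pairwise.

Put $y_i=\operatorname{Tr}[\rho G_i]$. Then $(\sum_iy_iG_i)^2=\sum_iy_i^2G_i^2\le\|y\|_2^2\,I$. Taking the expectation of $\sum_iy_iG_i$ gives $\|y\|_2^2\le\|y\|_2$, and therefore $\sum_iy_i\le\sqrt t$. Using (8) and averaging over the splitting, we obtain
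$$
\sum_{j\ni p}\mathbb E\,\delta_{j,p}(\mathsf U)\le\sqrt t .
$$
Sum this over the $\ell^t$ points and divide by $J=t\ell^{t-1}$. By (7), the average increase of $g_\rho$ is at most $\ell/\sqrt t$. ∎

**Proposition 8** (Finite-block bounds). *Let $\mathcal K_1,\dots,\mathcal K_n$ be flagged Pauli channels whose subspaces are $t$-splittable and have cost at most $4$. Then $\mathcal L=\bigotimes_{i=1}^n(\mathcal M\otimes\mathcal K_i)$ satisfies*
$$
C^{(1)}(\mathcal L)\le n\Big(\frac{2m}{\sqrt t}+2\Big),\qquad C_2^{(1)}(\mathcal L)\le n(m+2).
$$

*Proof.* The second bound follows from (6) and Lemmas 4 and 5.

For the first, let $\mathsf U$ be the subspace of $\bigotimes_i\mathcal K_i$. The Holevo quantity is at most the largest relative entropy between an output and the reference state. By (2), this equals
$$
\sup_\rho\,\mathbb E\,g_\rho(V_{\mathsf j_1}\oplus\dots\oplus V_{\mathsf j_n}\oplus\mathsf U).
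$$
Remove the summands $V_{\mathsf j_i}$ one at a time. At every step the remaining sum is $t$-splittable, so Lemma 7 bounds the change by $2m/\sqrt t$. What is left is $\mathbb E\,g_\rho(\mathsf U)$, which is at most $2n$ by (2) and Lemma 4. ∎

### C. The helper

For each line $j$, take an independent hash $h_j$ from $V_j$ to $m+\Delta$ bits, and put $\mathsf G=\bigoplus_j\ker h_j$. If $a\in V$ has nonzero components exactly on the set $T$, then $\Pr[a\in\mathsf G]=x^{|T|}$. Hence
$$
\Pr[a\in\mathsf G]\le\sum_Tx^{|T|}\mathbf 1_{V_T}(a),
$$
and Lemma 6 gives $\lambda(\mathsf G)\le2$.

The *helper of size $k$* is the flagged Pauli channel $\mathcal H_k$ on $k$ copies of $A$ with subspace
$$
\mathsf H_k=(\mathsf G_1\oplus\dots\oplus\mathsf G_k)\cap\ker h .
$$
Here the $\mathsf G_i$ are independent copies of $\mathsf G$, and $h$ is an independent hash to $2k$ bits. Lemma 4 gives
$$
\lambda(\mathsf H_k)\le1+2^{-k}.\tag{9}
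$$

**Lemma 9** (Unlocking). *Let $R\le m-\Delta-3$ be a positive integer. One use of $\mathcal M^{\otimes k}\otimes\mathcal H_k$ transmits $2^{kR}$ messages with average success probability at least $1-2^{-k}$.*

*Proof.* The encoding is superdense coding. Assign a label $b\in\mathsf P(A^k)$ to each message. The sender prepares the canonical maximally entangled state between the inputs of $\mathcal M^{\otimes k}$ and $\mathcal H_k$, and applies $W_b$ to the first half. The result is a joint eigenvector of the commuting observables $W_a\otimes W_a^{\mathsf T}$, with eigenvalues $(-1)^{[a,b]}$.

The receiver knows the lines $j_1,\dots,j_k$ and the subspace $\mathsf H_k$. Put
$$
Z=(V_{j_1}\oplus\dots\oplus V_{j_k})\cap\mathsf H_k .
$$
For $a\in Z$, the observable $W_a\otimes W_a^{\mathsf T}$ commutes with every Pauli error that the two channels can apply. The receiver therefore learns $[a,b]$ for all $a\in Z$. Counting linear constraints gives, for every value of the flags,
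$$
\dim Z\ge k(2m-m-\Delta)-2k\ge k(R+1).
$$

Choose the codewords independently and uniformly. A given wrong codeword is consistent with the measurement with probability $2^{-\dim Z}$. The union bound gives an average error of at most $2^{-k}$, and some fixed codebook attains this bound. ∎

**Remark 10.** For $k=1$ and large $t$ and $m$, these estimates give $C(\mathcal M\otimes\mathcal H_1)>C(\mathcal M)+C(\mathcal H_1)$. We use this nonadditivity only as a tool and claim no priority for it. The theorems need two further properties: the gain grows with $k$ while the cost (9) stays bounded, and Proposition 8 remains valid in the presence of erased helpers of every size.

## V. Discontinuity of the Rényi capacities

### A. Classical communication

Choose $t=\lceil64/\varepsilon^2\rceil$ and $m=\lfloor(1+\varepsilon)R\rfloor-2$. For fixed $\varepsilon$ we have $\Delta=O(\log R)$. Hence, for all sufficiently large $R$,
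$$
R\le m-\Delta-3,\qquad \frac{2m}{\sqrt t}+2\le\frac{\varepsilon R}2+2\le\varepsilon R,\qquad m+2\le(1+\varepsilon)R.\tag{10}
$$

*Proof of Theorem 1.* Let $\mathcal K_k$ apply $\mathcal H_k$ with probability $1/t$ and erase its input otherwise. Its subspace is $t$-splittable, and it has cost at most $2$ by (9) and Lemma 4. Put $\mathcal N_k=\mathcal M\otimes\mathcal K_k$. Proposition 8 and (10) give all the claimed upper bounds, both for tensor powers of $\mathcal N_k$ and for $\mathcal N_1\otimes\dots\otimes\mathcal N_n$.

Given $k$ uses of $\mathcal N_k$, apply the code of Lemma 9 to the $k$ copies of $\mathcal M$ and the helper in the last use. All other inputs are set to a fixed state. This helper survives with probability $1/t$, so the success probability is at least $\eta=1/(2t)$. The same code with $k=n$ works for $\mathcal N_1\otimes\dots\otimes\mathcal N_n$, whose last factor contains $\mathcal K_n$.

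Finally, $\mathcal N_k$ acts on $(k+1)\dim V$ qubits, and its flag has $O(k)$ bits. The environment dimension can be taken to be at most the product of the input and output dimensions. This gives the constant $K$. ∎

*Proof of Theorem 2.* Increasing the sequence if necessary, we may assume $a_n\ge2^{-\sqrt n}$. Let $\nu$ be a random nonnegative integer with
$$
\Pr[\nu\ge n]=\min\Big\{\frac1t,\ 2\sup_{k\ge n}a_k\Big\}\qquad(n\ge1).
$$
The right side is nonincreasing and tends to zero, so such a random variable exists.

Let $\mathcal K$ have one input register for each helper $\mathcal H_1,\mathcal H_2,\ldots$. It draws and announces $\nu$, applies $\mathcal H_1\otimes\dots\otimes\mathcal H_\nu$, and discards the other registers. This is a flagged Pauli channel on countably many qubits. Its subspace is $t$-splittable because $\Pr[\nu\ge1]\le1/t$. By (9) and Lemma 4, its cost is at most
$$
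\prod_{k\ge1}(1+2^{-k})\le e<4 .
$$
For $\mathcal N=\mathcal M\otimes\mathcal K$, Proposition 8 and (10) give $C(\mathcal N)\le\varepsilon R$ and $C_\alpha(\mathcal N)\le C_2(\mathcal N)\le(1+\varepsilon)R$.

At block length $n$, use the code of Lemma 9 with the $n$ copies of $\mathcal M$ and the register for $\mathcal H_n$ in one copy of $\mathcal K$. For all large $n$,
$$
P^\star(n,R;\mathcal N)\ge\tfrac12\Pr[\nu\ge n]\ge a_n\ge2^{-\sqrt n}.
$$
Letting $n\to\infty$ in Fact 1 proves $C_\alpha(\mathcal N)\ge R$ for every $\alpha>1$. ∎

### B. Quantum communication

Call a channel *two-extendible* if it equals both marginals of some channel with two outputs. Tensor products and direct sums preserve this property.

Applying a decoder to both outputs gives two systems with the same overlap with a maximally entangled state $\Phi$ of rank $M$. Since $\|\Phi_{SB_1}+\Phi_{SB_2}\|_\infty=1+1/M$, every two-extendible channel satisfies
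$$
F^\star(n,R;\mathcal N)\le\tfrac12\big(1+2^{-nR}\big).\tag{11}
$$
In particular, its quantum capacity is zero. This is the no-cloning argument of Ref. [20].

*Proof of Theorem 3.* Put $b=R+5$. The fixed channel $\mathcal S$ takes two registers of $b$ qubits and delivers one of them at random, announcing which. It is two-extendible and has cost at most $2^b$.

*The helper.* A *block* consists of a data register $Y$ and a key register $Y'$, each of $b$ qubits. Take independent uniformly random linear maps $f:\mathsf P(Y)\to\mathbb F_2^b$ and $f':\mathbb F_2^b\to\mathsf P(Y')$, and set
$$
\mathsf G'=\{(a,f'f(a)):a\in\mathsf P(Y)\}.
$$
Distinguishing the cases $a=0$, $f(a)=0$ and $f(a)\neq0$ gives
$$
\Pr[(a,c)\in\mathsf G']\le\mathbf 1_{\{0\}}(a,c)+2^{-b}\,\mathbf 1_{\mathsf P(Y)}(a,c)+2^{-2b}\,\mathbf 1_{\mathsf P(YY')}(a,c).
$$
Thus $\lambda(\mathsf G')\le3$.

Let $\mathsf H'_k$ be the direct sum of $2k$ independent copies of $\mathsf G'$, intersected with the kernel of an independent hash to $4k$ bits. Let $\mathcal H_k'$ be its channel. Lemma 4 gives
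$$
\lambda(\mathsf H'_k)\le1+(9/16)^k\le2.\tag{12}
$$
Define $\mathcal N_k'$ as the tensor product of $\mathcal S$ with the channel that applies $\mathcal H_k'$ with probability $1/2$ and erases otherwise. It is two-extendible and has cost at most $2^{b+1}$. Hence $Q(\mathcal N'_k)=0$, and Lemma 5 bounds $C_2$ and $Q_2$ by $R+6$. The dimensions are $2^{O(k)}$, as in Theorem 1.

*The code.* We use $k$ copies of $\mathcal S$ and one helper. The sender maximally entangles each of the $2k$ input registers of $\mathcal S^{\otimes k}$ with its own key register. Into the $2kb$ data qubits she encodes half of $kR$ ebits, using a stabilizer code.

Suppose that the helper is not erased. It applies a Pauli error $(e,e')\in(\mathsf H'_k)^\perp$ to the data and the keys. The receiver obtains the partners of the keys in some set $I$ of $k$ blocks. Bell measurements reveal $e'$ on those blocks.

Let $Z$ be the space of data labels $a$ such that $(a,c)\in\mathsf H'_k$ for some $c$ supported on $I$. For such a pair, $[a,e]=[c,e']$, and the receiver knows the right side. He therefore knows $e$ modulo $Z^\perp$, where the complement is taken among the data labels.

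Before hashing, each block in $I$ contributes dimension $2b$ to $Z$. Each other block contributes at least $\dim\ker f\ge b$. The hash removes at most $4k$ dimensions. The data labels form a space of dimension $4kb$, so
$$
\dim Z\ge k(3b-4),\qquad |Z^\perp|\le2^{k(b+4)}.
$$

Choose the stabilizer group uniformly among those with $2kb-kR$ independent generators. A fixed nonzero label has trivial syndrome with probability at most $2^{-(2kb-kR)}$. The syndrome thus identifies $e$ within its known coset, except with probability at most
$$
2^{k(b+4)-2kb+kR}=2^{-k}.
$$
Some fixed code attains this average. Since the helper survives with probability $1/2$, part (a) follows.

*The memoryless channel.* Let $\mathcal N'=\bigoplus_{k\ge1}\mathcal N_k'$. This channel measures the sector $k$ of its input, announces it, and applies $\mathcal N'_k$. It is two-extendible, so $Q(\mathcal N')=0$. At block length $n$ the sender can select sector $n$ in every use. Part (a) and (11) then give $F^\star(n,R;\mathcal N')\to1/2$, and Fact 1 gives $Q_\alpha(\mathcal N')\ge R$.

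For the upper bound, any output of $n$ uses has the form $\bigoplus_{\mathbf k}p_{\mathbf k}\,\omega^{\mathbf k}_{SB}$, where $\omega^{\mathbf k}$ is an output of $\mathcal N'_{k_1}\otimes\dots\otimes\mathcal N'_{k_n}$. Let $\sigma^{\mathbf k}$ be the reference state of that product, and compare with $I_S\otimes\bigoplus_{\mathbf k}p_{\mathbf k}\sigma^{\mathbf k}$. By (3), the exponentiated order-two divergence is
$$
\sum_{\mathbf k}p_{\mathbf k}\,2^{\widetilde D_2(\omega^{\mathbf k}\|I_S\otimes\sigma^{\mathbf k})}\le2^{n(b+1)}.
$$
Thus $Q_2(\mathcal N')\le R+6$. ∎

**Remark 11.** The helper size can instead be drawn by the channel, as in the proof of Theorem 2, with $\Pr[\nu\ge n]=2^{-\sqrt n}$ for $n\ge1$. The product with $\mathcal S$ is two-extendible because $\Pr[\nu\ge1]=1/2$. By (12), its cost is at most $2^be^{9/7}<2^{b+2}$, and its fidelity at rate $R$ is at least $2^{-\sqrt n-1}$. This channel has $Q=0$ and $Q_\alpha\ge R$ for all $\alpha>1$, while both $C_2$ and $Q_2$ are at most $R+7$.

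## VI. Conclusion

The dimension in the continuity bounds of Cheng and Tomamichel cannot be replaced by the order-two Rényi capacity. For classical channels, a bound on that capacity prevents a single use from having a large effect on the success of a code. For quantum channels, one use that is nearly worthless by itself can decide whether a linear number of bits is decoded. The regularized Rényi capacity can then fall by almost its entire value at order one.

Our results have three limitations.

1. They bound the Rényi capacities only up to order two. We do not know whether a finite regularized capacity of infinite order restores continuity.
2. Theorem 2 rules out every rate of decay for classical communication, but it does not give a success probability bounded away from zero. We obtain such an outright failure only for nonstationary products and, in Theorem 3(b), for quantum communication. Whether a memoryless channel with finite $C_2$ can violate the plain classical strong converse remains open.
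3. At a fixed gap to capacity, our examples have exponent $O(1/\log d)$, whereas the guarantee of Ref. [8] is of order $1/\log^2d$. The correct power of the logarithm for channels with bounded Rényi capacity is still to be determined.
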